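\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rk}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Id}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Dt}{\widetilde D}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}

\title{Supermartingale metrics for continuous-time quantum filters\\ with measurement imperfections}
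\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every Petz monotone metric, the squared cosine of the geodesic distance between a finite-dimensional quantum state and its filter estimate is shown to be a submartingale. The measurements may be diffusive or counting, imperfect, and subject to feedback. The Bures metric gives back the fidelity theorem of Amini, Pellegrini and Rouchon. We then answer, for bounded upper semicontinuous functions of two states, their question of characterizing the functions that are supermartingales for all such filters. In every dimension, these are exactly the infima of value functions of quantum decision problems with one linear constraint.
\end{abstract}

\section{Introduction}

In the theory founded by Davies~\cite{davies} and Belavkin~\cite{belavkin}, the state $\rho_t$ of a monitored quantum system solves a Stochastic Master Equation (SME) driven by the measurement record. An observer who does not know $\rho_0$ can feed the same record into the same equation, starting from a guess $\rho_0^e$. The result is the quantum filter $\rho^e_t$. Whether $\rho^e_t$ approaches $\rho_t$ depends on the system; see~\cite{vanhandel,BFPP} and, for recent discrete-time results, \cite{ABBP,BAGG}. One property holds for all systems. Amini, Pellegrini and Rouchon~\cite[Theorem~5]{APR}, extending the discrete-time results of~\cite{rouchon,somaraju}, proved that the fidelity
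\[
F(\rho_t,\rho^e_t)=\Big(\Tr\sqrt{\sqrt{\rho_t}\,\rho^e_t\sqrt{\rho_t}}\Big)^2
\]
is a submartingale for jump-diffusion SMEs with arbitrary detection errors (see also the review~\cite[Section~4.2]{review}). They ended with two questions. Which other ``metrics'' $D(\rho,\rho^e)$ are, like $1-F$, supermartingales for all these filters? Can they be characterized, possibly through Petz's classification~\cite{petz} of monotone metrics?

We call such a function $D$ a \emph{universal loss}. Contraction under quantum channels is not sufficient, since the trace distance fails in dimension three~\cite{rouchon}. Some examples are known, mostly in the form of one-step inequalities. They include the relative entropy~\cite{VP,BL}, treated for classical filters in~\cite{COC}, and the functions $\pm(\Tr\rho^\alpha\sigma^{1-\alpha})^{1/\alpha}$ for $0<\alpha\le2$, which appear in coherence theory~\cite{ZY}. We know of no earlier result for a general monotone metric, and of no characterization.

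This paper provides both. Let $d_f$ be the geodesic distance of the Petz metric attached to an operator monotone function $f$, normalized so that the state space has diameter $\pi/2$. Theorem~\ref{thm:petz} shows that
\begin{equation}\label{eq:main}
\EE\big(\cos^2 d_f(\rho_t,\rho^e_t)\,\big|\,\Fc_r\big)\ \ge\ \cos^2 d_f(\rho_r,\rho^e_r),\qquad r\le t,
\end{equation}
for every $f$ and every filter of~\cite{APR}, even under feedback. The case $f(x)=(1+x)/2$, where $\cos^2d_f=F$, is the theorem of~\cite{APR}. The squared cosine is optimal: for continuous $\psi$, the loss $\psi(\sin^2d_f)$ is universal if and only if $\psi$ is concave and nondecreasing. In particular $d_f$ itself is never universal.

Theorem~\ref{thm:class} describes all bounded upper semicontinuous universal losses. They are exactly the pointwise infima of functions of the form
\begin{equation}\label{eq:dec}
D_{X,Y}(\rho,\sigma)=\max\big\{\Tr(X\Phi(\rho))\ :\ \Phi\text{ a channel},\ \Tr(Y\Phi(\sigma))\le0\big\},
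\end{equation}
where $X$ and $Y$ are Hermitian matrices of any common size and $Y$ has a negative eigenvalue. The same functions give the optimal model-independent bound on the mean of any bounded upper semicontinuous loss. Finally, Theorem~\ref{thm:rigid} accounts for the special place of the fidelity. In dimension at least four, a Csisz\'ar divergence extends to a universal loss, after a strictly increasing change of scale, exactly when it is an $\alpha$-divergence. The only symmetric one is a function of the fidelity. For qubits, in contrast, even the trace distance is universal (Proposition~\ref{pr:qubit}).

The proofs use no discretization. Their common tool is Lemma~\ref{lem:dual}, which dominates the loss after a measurement by a linear function of that measurement. It is modeled on the duality of quantum detection theory~\cite{YKL}. The characterization is in the spirit of Blackwell's comparison of experiments~\cite{blackwell}, of its quantum versions~\cite{buscemi}, and of Edwards' duality theorem~\cite{edwards}.

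Section~\ref{sec:monotone} presents the filters, reduces universality to a one-step inequality and proves~\eqref{eq:main}. Section~\ref{sec:general} applies this reduction to general losses; the proofs of its two theorems occupy its last two subsections. Section~\ref{sec:conclusion} concludes with an open problem.

\section{Monotone metrics}\label{sec:monotone}

Fix $2\le N<\infty$. Let $\Pc$ be the cone of positive semidefinite $N\times N$ matrices and let $\Dc=\{\rho\in\Pc:\Tr\rho=1\}$. For $A\in\Pc\setminus\{0\}$ put $[A]=A/\Tr A$, and put $[0]=0$. We abbreviate ``completely positive'' to CP. A channel is a trace-preserving CP map. The adjoint of a map $\Mc$ is $\Mc^*$, and $\|\cdot\|_1$ is the trace norm.

\subsection{Continuous-time filters}

Let $S^W$ and $S^P$ be finite sets labeling the diffusive and the counting detectors. A \emph{model} consists of matrices $K$ and $L_s$ ($s\in S^W$) and CP maps $\Rc$ and $\Jc_s$ ($s\in S^P$) such that
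\[
\Lc(\rho)=K\rho+\rho K^\dag+\sum_{s\in S^W}L_s\rho L_s^\dag+\sum_{s\in S^P}\Jc_s(\rho)+\Rc(\rho)
\]
has trace zero for all $\rho$. With $\Bc_s(\rho)=L_s\rho+\rho L_s^\dag$, the SME reads
\begin{multline}\label{eq:sme}
d\rho_t=\Lc(\rho_t)\,dt+\sum_{s\in S^P}\big([\Jc_s(\rho_{t-})]-\rho_{t-}\big)\big(dN_s(t)-\Tr\Jc_s(\rho_t)\,dt\big)\\
+\sum_{s\in S^W}\big(\Bc_s(\rho_t)-\rho_t\Tr\Bc_s(\rho_t)\big)\big(dy_s(t)-\Tr\Bc_s(\rho_t)\,dt\big).
\end{multline}
Here $N_s$ is a counting process with intensity $\Tr\Jc_s(\rho_{t-})$, and the processes $y_s(t)-\int_0^t\Tr\Bc_s(\rho_r)\,dr$ are independent Wiener processes. The filter $\rho^e_t$ solves~\eqref{eq:sme} with the same record $(y,N)$ and with initial value $\rho^e_0\in\Dc$. We denote by $(\Fc_t)$ the filtration of the record. Feedback is allowed: the coefficients may be any bounded predictable functionals of the record.

The SMEs of~\cite[Theorem~5]{APR} are of this form. They involve a Hamiltonian $H$, matrices $V_\xi$ split into counting ones $V_\mu$ and diffusive ones $V_\nu$, dark count rates $\theta_s\ge0$, detection probabilities $\eta_{s,\mu}\ge0$ with $\sum_s\eta_{s,\mu}\le1$, efficiencies $\eta_s\in[0,1]$, and orthonormal real vectors $(c_{s,\nu})_\nu$. They correspond to
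\begin{gather*}
K=-iH-\tfrac12\sum_\xi V_\xi^\dag V_\xi-\tfrac12\sum_s\theta_s\Id,\qquad
L_s=\sqrt{\eta_s}\sum_\nu c_{s,\nu}V_\nu,\qquad
\Jc_s(\rho)=\theta_s\rho+\sum_\mu\eta_{s,\mu}V_\mu\rho V_\mu^\dag,\\
\Rc(\rho)=\sum_\mu\Big(1-\sum_s\eta_{s,\mu}\Big)V_\mu\rho V_\mu^\dag
+\sum_{\nu,\nu'}\Big(\delta_{\nu,\nu'}-\sum_s\eta_sc_{s,\nu}c_{s,\nu'}\Big)V_\nu\rho V_{\nu'}^\dag .
\end{gather*}
The map $\Rc$ is CP because its matrix of coefficients is positive semidefinite.

We use the standard construction of the solution from a linear equation~\cite{BH,BG,BFPP}, on an arbitrary finite time interval. Under a reference probability $\QQ$, let the $y_s$ be Wiener processes and the $N_s$ be Poisson processes of rate one, all independent. Define maps $\Mc_{t,r}$, $t\ge r$, by
\begin{equation}\label{eq:lin}
d\Mc_{t,r}=\Big(\Lc\,dt+\sum_{s\in S^P}(\Jc_s-\id)(dN_s(t)-dt)+\sum_{s\in S^W}\Bc_s\,dy_s(t)\Big)\Mc_{t-,r},\qquad \Mc_{r,r}=\id .
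\end{equation}
The following properties are well known. We include a proof that covers feedback.

\begin{lem}\label{lem:lin}
For $r\le t$, $\QQ$-almost surely, $\Mc_{t,r}$ is CP, $\Mc_{t,0}=\Mc_{t,r}\Mc_{r,0}$, and $\EE_\QQ(\Mc_{t,r}^*(\Id)\,|\,\Fc_r)=\Id$.
\end{lem}

\begin{proof}
Equation~\eqref{eq:lin} is linear with bounded coefficients, so it has a unique solution, which is square integrable. Uniqueness gives the composition rule. Since $\Tr\circ\Lc=0$, the process $\Tr\Mc_{t,r}(A)$ is a martingale for each matrix $A$. This gives the last identity.

Let $Z_t$ be the invertible matrix solving $dZ=(K+\frac12|S^P|\Id)Z\,dt+\sum_sL_sZ\,dy_s$ with $Z_r=\Id$. The map $\Zc_t(A)=Z_tAZ_t^\dag$ and its inverse are CP. By It\^o's formula and uniqueness, $\Mc_{t,r}=\Zc_t\mathcal N_t$, where $\mathcal N_r=\id$, $\frac{d}{dt}\mathcal N_t=\Zc_t^{-1}\Rc\Zc_t\mathcal N_t$ between jumps, and $\mathcal N_t=\Zc_t^{-1}\Jc_s\Zc_t\mathcal N_{t-}$ at a jump of $N_s$. Every term in the Dyson series of this ordinary differential equation is CP. Hence $\mathcal N_t$ is CP.
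\end{proof}

By It\^o's formula and Girsanov's theorem, the physical probability, the state and the filter are
\begin{equation}\label{eq:phys}
d\PP|_{\Fc_t}=\Tr\Mc_{t,0}(\rho_0)\,d\QQ|_{\Fc_t},\qquad \rho_t=[\Mc_{t,0}(\rho_0)],\qquad\rho^e_t=[\Mc_{t,0}(\rho^e_0)].
\end{equation}
The symbol $\EE$ refers to $\PP$. The value $\rho^e_t=0$ means that the filter has received a jump which it considered impossible. This has probability zero if $S^P=\varnothing$, or if $\rho_0\le C\rho^e_0$ for some $C$, for instance if $\rho^e_0$ is invertible. In order to cover all initial states, we charge this event the largest possible loss.

A \emph{loss} is a Borel function $D:\Dc^2\to\RR\cup\{+\infty\}$ that is bounded below. We set $D(\rho,0)=\sup D$. The loss is \emph{universal} if, for every model and every $(\rho_0,\rho_0^e)\in\Dc^2$,
\begin{equation}\label{eq:univ}
\EE\big(D(\rho_t,\rho^e_t)\,|\,\Fc_r\big)\le D(\rho_r,\rho^e_r),\qquad r\le t .
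\end{equation}
When $D(\rho_0,\rho^e_0)$ is finite, $D(\rho_t,\rho^e_t)$ is then a supermartingale for $(\Fc_t)$, and therefore also for the smaller filtration generated by $(\rho_t,\rho^e_t)$. Adding a constant to $D$ does not affect universality, so we may assume $D\ge0$ when convenient.

\subsection{Discrete-time filters}

An \emph{instrument} is a finite family $(\Mc_s)$ of CP maps on $N\times N$ matrices with $\sum_s\Mc_s^*(\Id)=\Id$. It sends the pair $(\rho,\sigma)$ to $([\Mc_s\rho],[\Mc_s\sigma])$ with probability $\Tr\Mc_s\rho$. We call it \emph{regular} if $\Mc_s\rho$ is invertible for all $s$ and all $\rho\in\Dc$. For a loss $D$ and $A,B\in\Pc$, put
\[
\Dt(A,B)=\Tr(A)\,D([A],[B]),\qquad D^\sharp(A,B)=\sup_{(\Mc_s)}\sum_s\Dt(\Mc_sA,\Mc_sB),
\]
where $\Dt(0,B)=0$ and the supremum runs over all instruments. The trivial instrument shows that $D^\sharp\ge\Dt$.

\begin{lem}\label{lem:dual}
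Let $D\ge0$ be a loss and let $A,B\in\Pc$ satisfy $D^\sharp(A,B)<\infty$. Then there is $\Lambda\in\Pc$ such that
\[
\Tr\Lambda=D^\sharp(A,B)\qquad\text{and}\qquad\Dt(\Mc A,\Mc B)\le\Tr\Mc(\Lambda)\quad\text{for every CP map }\Mc .
\]
\end{lem}

\begin{proof}
For $E\in\Pc$, let $v(E)$ be the supremum of $\sum_s\Dt(\Mc_sA,\Mc_sB)$ over the finite families of CP maps with $\sum_s\Mc_s^*(\Id)=E$. Such families can be rescaled and concatenated. Thus $v$ is nonnegative, positively homogeneous and superadditive, hence concave. It is finite, because $E\le\lambda\Id$ implies
\[
v(E)\le v(E)+v(\lambda\Id-E)\le\lambda v(\Id)=\lambda D^\sharp(A,B).
\]
So $v$ has a supergradient at the interior point $\Id$: there is a Hermitian $\Lambda$ with $v(E)\le v(\Id)+\Tr\Lambda(E-\Id)$ on $\Pc$. The choices $E=0$ and $E=2\Id$ give $\Tr\Lambda=v(\Id)$. Hence $0\le v(E)\le\Tr\Lambda E$ on $\Pc$, and $\Lambda\ge0$. Finally $\Dt(\Mc A,\Mc B)\le v(\Mc^*(\Id))\le\Tr\Mc(\Lambda)$.
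\end{proof}

\begin{pr}\label{pr:red}
For a loss $D$, the following statements are equivalent.
\begin{itemize}
\item[(a)] $D$ is universal.
\item[(b)] $\EE\,D(\rho_t,\rho^e_t)\le D(\rho_0,\rho^e_0)$ for all $t$, all initial states and all models of~\cite{APR} with constant coefficients and $S^W=\varnothing$.
\item[(c)] For every instrument and all $\rho,\sigma\in\Dc$,
\begin{equation}\label{eq:onestep}
\sum_s\Dt(\Mc_s\rho,\Mc_s\sigma)\le D(\rho,\sigma).
\end{equation}
\end{itemize}
If $D:\Dc^2\to\RR$ is continuous, it suffices to check~\eqref{eq:onestep} for regular instruments and invertible states.
\end{pr}

\begin{proof}
Assume $D\ge0$. Clearly (a) implies (b).

Assume (b) and take an instrument with $m$ outcomes. Consider the model $K=-\Id/2$, $\Rc=0$, $\Jc_s=\Mc_s$. It is a model of~\cite{APR}: take $H=0$, $\theta_s=0$, the Kraus operators of the $\Mc_s$ as the $V_\mu$, and $\eta_{s,\mu}\in\{0,1\}$. After jumps of types $s_1,\dots,s_n$ we have $\Mc_{t,0}=e^{(m-1)t}\Mc_{s_n}\cdots\Mc_{s_1}$. Start from $(\rho,\sigma)$ and keep only the records with at most one jump. This gives
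\[
D(\rho,\sigma)\ge\EE\,D(\rho_t,\rho^e_t)\ge e^{-t}\Big(D(\rho,\sigma)+t\sum_s\Dt(\Mc_s\rho,\Mc_s\sigma)\Big).
\]
If $D(\rho,\sigma)$ is finite, the sum is at most $t^{-1}(e^t-1)D(\rho,\sigma)$. Letting $t\to0$ proves (c).

Assume (c). Then $D^\sharp=\Dt$ on $\Pc^2$, the cases $A=0$ and $B=0$ being immediate. Put $A=\Mc_{r,0}(\rho_0)$ and $B=\Mc_{r,0}(\rho^e_0)$, and let $\kappa$ be a regular conditional law of $\Mc_{t,r}$ given $\Fc_r$ under $\QQ$. By Lemma~\ref{lem:lin}, for almost every record, $\kappa$ is carried by CP maps and $\int\Mc^*(\Id)\,\kappa(d\Mc)=\Id$. For each such record with $\Dt(A,B)<\infty$, Lemma~\ref{lem:dual} gives
\[
\int\Dt(\Mc A,\Mc B)\,\kappa(d\Mc)\le\int\Tr\Mc(\Lambda)\,\kappa(d\Mc)=\Tr\Lambda=\Dt(A,B).
\]
The two extreme terms do not involve $\Lambda$, so no measurable selection is needed. By~\eqref{eq:phys}, for every event $\mathcal E\in\Fc_r$,
\[
\EE\big(1_{\mathcal E}D(\rho_t,\rho^e_t)\big)=\EE_\QQ\big(1_{\mathcal E}\Dt(\Mc_{t,r}A,\Mc_{t,r}B)\big)\le\EE_\QQ\big(1_{\mathcal E}\Dt(A,B)\big)=\EE\big(1_{\mathcal E}D(\rho_r,\rho^e_r)\big).
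\]
This is (a).

Finally, let $D$ be continuous and assume~\eqref{eq:onestep} for regular instruments and invertible states. By continuity it holds for regular instruments and all states. Take $\rho,\sigma\in\Dc$, any instrument with $m$ outcomes, and a maximum point $(\rho_*,\sigma_*)$ of $D$. Whenever $\Mc_s\sigma=0$, replace $\Mc_s$ by $A\mapsto\Tr(\Mc_sA)\rho_*$. This does not change the left side of~\eqref{eq:onestep}. For an invertible state $\omega$, apply~\eqref{eq:onestep} to the regular instrument
\[
A\mapsto(1-\eps)\Mc_sA+\frac\eps m\Tr(A)\,\omega
\]
and let $\eps\to0$. A term with $\Mc_s\sigma\ne0$ tends to $\Dt(\Mc_s\rho,\Mc_s\sigma)$. A term with $\Mc_s\sigma=0$ tends to $\Tr(\Mc_s\rho)D(\rho_*,\omega)$. Letting $\omega\to\sigma_*$ gives~\eqref{eq:onestep}.
\end{proof}

\begin{rk}
By (b), allowing feedback does not change the class of universal losses. For continuous losses, the convention $D(\rho,0)=\sup D$ does not change it either. Indeed, the proof shows that it is enough to test filters whose states stay invertible. So this is the class asked about in~\cite{APR}.
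\end{rk}

\subsection{Stability in monotone metrics}

Call $f:(0,\infty)\to(0,\infty)$ a \emph{Petz function} if it is operator monotone, $f(1)=1$ and $f(x)=xf(1/x)$. For a positive definite $A=\sum_ia_i|i\rangle\langle i|$ and a Hermitian $X$, set
\[
g_A(X)=\frac14\sum_{i,j}\frac{|\langle i|X|j\rangle|^2}{a_jf(a_i/a_j)} .
\]
Let $d_f$ be the geodesic distance of this Riemannian metric on the invertible states, and let $\delta_f$ be its geodesic distance on the whole cone of positive definite matrices. In general no closed formula for $d_f$ is known. We need the following results, where $\#$ is the matrix geometric mean.

\begin{thm}[\cite{petz,PS,jencova}]\label{thm:known}
Let $f$ be a Petz function.
\begin{itemize}
\item[(i)] If $\Phi$ is a channel between matrix algebras of any sizes, and $A$ and $\Phi(A)$ are positive definite, then $g_{\Phi(A)}(\Phi(X))\le g_A(X)$ for all Hermitian $X$.
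\item[(ii)] For invertible states, $\arccos\sqrt{F(\rho,\sigma)}\le d_f(\rho,\sigma)\le\arccos\Tr(\rho\#\sigma)<\pi/2$. The first inequality is an equality for $f(x)=(1+x)/2$.
\end{itemize}
Conversely, a family of continuous Riemannian metrics on the invertible states, one for each dimension, that is contracted by all channels is a constant multiple of the metric of a Petz function.
\end{thm}

Statement (ii) is~\cite[Section~4 and Corollary~4.1]{jencova}, where distances are twice ours. The next lemma extends $d_f$ to singular states and expresses $\delta_f$ by the usual law of cosines for metric cones~\cite{BBI}.

\begin{lem}\label{lem:cone}
The distance $d_f$ extends continuously to $\Dc^2$, and $\cos^2d_f=F$ on commuting pairs. For invertible states $\rho,\sigma$ and $a,b>0$,
\begin{equation}\label{eq:cone}
\delta_f(a\rho,b\sigma)^2=a+b-2\sqrt{ab}\,\cos d_f(\rho,\sigma).
\end{equation}
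\end{lem}

\begin{proof}
Let $\rho,\sigma$ be invertible and let $T=\frac12\|\rho-\sigma\|_1$. The state $\omega=(\rho+(\sigma-\rho)_+)/(1+T)$ dominates both $\rho/(1+T)$ and $\sigma/(1+T)$. Since the geometric mean is monotone, $\Tr(\rho\#\omega)$ and $\Tr(\sigma\#\omega)$ are at least $(1+T)^{-1/2}$. Theorem~\ref{thm:known}(ii) gives $d_f(\rho,\sigma)\le2\arctan\sqrt T$. By the triangle inequality, $d_f$ is uniformly continuous, so it extends to $\Dc^2$. The two bounds in (ii) coincide on commuting invertible pairs, and these are dense among commuting pairs.

Write a path in the cone as $A(u)=r(u)^2\omega(u)$, with $r>0$ and $\omega(u)$ an invertible state. Since $\Tr\dot\omega=0$, the definition of $g$ gives
\[
g_A(\dot A)=\dot r^2+r^2g_\omega(\dot\omega)=\dot r^2+r^2\dot\theta^2,
\]
where $\theta$ is the arc length along $\omega$. Put $d=d_f(\rho,\sigma)$. If $A$ joins $a\rho$ to $b\sigma$, the plane curve with polar coordinates $(r,\min(\theta,d))$ joins $(\sqrt a,0)$ to $(\sqrt b,d)$ and is no longer than $A$. This proves ``$\ge$'' in~\eqref{eq:cone}.

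Conversely, let $\omega:[0,\ell]\to\Dc$ be a unit-speed path of invertible states from $\rho$ to $\sigma$, with $\ell<\pi$. The plane segment from $(\sqrt a,0)$ to $(\sqrt b,\ell)$ has polar coordinates $r(u)>0$ and $\theta(u)\in[0,\ell]$. The path $r(u)^2\omega(\theta(u))$ has the same length as this segment. Letting $\ell\to d$ proves ``$\le$''.
\end{proof}

We can now state the main result of this section.

\begin{thm}\label{thm:petz}
Let $N\ge2$ and let $f$ be a Petz function. For every model and all initial states, $\cos^2d_f(\rho_t,\rho^e_t)$, taken to be $0$ when $\rho^e_t=0$, is an $(\Fc_t)$-submartingale. More precisely, for a continuous $\psi:[0,1]\to\RR$, the loss $\psi(\sin^2d_f)$ is universal if and only if $\psi$ is concave and nondecreasing.
\end{thm}

\begin{proof}
Take a regular instrument and invertible states $\rho,\sigma$. Put
\[
p_s=\Tr\Mc_s\rho,\qquad q_s=\Tr\Mc_s\sigma,\qquad d=d_f(\rho,\sigma),\qquad d_s=d_f([\Mc_s\rho],[\Mc_s\sigma]).
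\]
The metric $g$ is additive over direct sums. Theorem~\ref{thm:known}(i), applied to the channel $A\mapsto\bigoplus_s\Mc_sA$, therefore gives $\sum_sg_{\Mc_sA}(\Mc_sX)\le g_A(X)$. Let $A(u)$, $u\in[0,1]$, be a constant-speed path of length $\ell$ from $\rho$ to $\sigma$ in the positive definite cone. Then
\[
\sum_s\delta_f(\Mc_s\rho,\Mc_s\sigma)^2\le\sum_s\int_0^1g_{\Mc_sA}(\Mc_s\dot A)\,du\le\int_0^1g_A(\dot A)\,du=\ell^2 .
\]
Let $\ell\to\delta_f(\rho,\sigma)$ and use~\eqref{eq:cone} on both sides. Since $\sum_sp_s=\sum_sq_s=1$, we obtain
\begin{equation}\label{eq:strong}
0\le\cos d\le\sum_s\sqrt{p_sq_s}\,\cos d_s .
\end{equation}
The Cauchy--Schwarz inequality gives $\cos^2d\le\sum_sp_s\cos^2d_s$, that is, $\sum_sp_s\sin^2d_s\le\sin^2d$. If $\psi$ is concave and nondecreasing, Jensen's inequality yields~\eqref{eq:onestep} for the continuous loss $\psi(\sin^2d_f)$. By Proposition~\ref{pr:red}, this loss is universal. The choice $\psi(u)=u$ gives the first assertion, because orthogonal states are at distance $\pi/2$.

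Conversely, suppose that $\psi(\sin^2d_f)$ is universal. Let $\omega_u=\operatorname{diag}(1-u,u,0,\dots,0)$, so that $\sin^2d_f(\omega_u,\omega_0)=u$ by Lemma~\ref{lem:cone}. For $\lambda\in[0,1]$, the channel $A\mapsto\lambda A+(1-\lambda)\Tr(A)\omega_0$ sends $(\omega_u,\omega_0)$ to $(\omega_{\lambda u},\omega_0)$. So $\psi$ is nondecreasing. Next, let $u=\lambda_1u_1+\lambda_2u_2$ be a convex combination with $\lambda_s,u_s\in(0,1)$. Put
\[
V_s=\sqrt{\lambda_s}\,\operatorname{diag}\Big(\sqrt{\tfrac{1-u_s}{1-u}},\sqrt{\tfrac{u_s}u},1,\dots,1\Big),\qquad s=1,2 .
\]
The instrument $A\mapsto V_sAV_s$ sends $(\omega_u,\omega_0)$ to $(\omega_{u_s},\omega_0)$ with probability $\lambda_s$. Hence $\lambda_1\psi(u_1)+\lambda_2\psi(u_2)\le\psi(u)$, and the continuous function $\psi$ is concave.
\end{proof}

\begin{rk}
Theorem~\ref{thm:petz} has the following consequences for every $f$.
\begin{itemize}
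\item The function $\sin d_f$, which is a true distance on $\Dc$, is universal.
\item For $\beta>0$, $\cos^\beta d_f$ is a submartingale for all filters if and only if $\beta\ge2$.
\item The distance $\min(d_f,\theta)$ is universal if and only if $\theta\le\pi/4$. Indeed, $\arcsin\sqrt u$ is concave on $[0,\frac12]$ and strictly convex on $[\frac12,1]$.
\end{itemize}
By Theorem~\ref{thm:known}(ii), $1-F$ is the smallest of the errors $\sin^2d_f$. For the largest monotone metric, $\cos d_f$ was introduced as a fidelity by Matsumoto~\cite{matsumoto}. Inequality~\eqref{eq:strong} is a counterpart, for all $d_f$, of the strong concavity of $\sqrt F$ and of $\Tr(\rho\#\sigma)$ discussed there.
\end{rk}

Among Riemannian geometries that are compatible across dimensions, there are no other examples.

\begin{cor}
For each $N\ge2$, let $\gamma$ be a continuous Riemannian metric on the invertible states. Assume that $\gamma_{\rho\otimes\Id_k/k}(X\otimes\Id_k/k)=\gamma_\rho(X)$ for all $k$. The following statements are equivalent.
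\begin{itemize}
\item In every dimension, some universal loss is, on invertible pairs, a strictly increasing function of the geodesic distance of $\gamma$.
\item $\gamma$ is a constant multiple of the metric of a Petz function.
\end{itemize}
\end{cor}

\begin{proof}
The second statement implies the first by Theorem~\ref{thm:petz}. Assume the first. By~\eqref{eq:onestep} with one outcome, every channel that preserves dimension and invertibility contracts the distance. Applying this to $\rho$ and $\rho+\eps X$, with $\eps\to0$, shows that it contracts $\gamma$. For a channel $\Phi$ from dimension $N$ to dimension $k$, use the channel $A\mapsto\Phi(\Tr_2A)\otimes\Id_N/N$ of dimension $Nk$, at the point $\rho\otimes\Id_k/k$. It follows that $\Phi$ contracts $\gamma$, and the converse in Theorem~\ref{thm:known} applies.
\end{proof}

\section{General losses}\label{sec:general}

We now drop all geometric assumptions. The dimension $N\ge2$ is again fixed.

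\subsection{Decision losses}

Let $X,Y$ be Hermitian $k\times k$ matrices, where $k\ge1$ is arbitrary and $\lambda_{\min}(Y)<0$. The \emph{decision loss} $D_{X,Y}$ is defined by~\eqref{eq:dec}, with $\Phi$ ranging over the channels from dimension $N$ to dimension $k$. It is the value of a semidefinite program. For example, $X=\operatorname{diag}(1,0)$ and $Y=\operatorname{diag}(1-\eps,-\eps)$ give the best power, against $\rho$, of a test of the hypothesis $\sigma$ at level $\eps>0$. For $A,B\in\Pc$, put
\[
U_{X,Y}(A,B)=\max_\Phi\big(\Tr X\Phi(A)-\Tr Y\Phi(B)\big).
\]

\begin{lem}\label{lem:dec}
The loss $D_{X,Y}$ is continuous and universal, and
\begin{equation}\label{eq:lagr}
D_{X,Y}(\rho,\sigma)=\min_{c\ge0}U_{X,Y}(\rho,c\sigma).
\end{equation}
\end{lem}

\begin{proof}
The channels form a compact convex set, so the minimax theorem gives~\eqref{eq:lagr} with an infimum. The constant channel that prepares a lowest eigenvector of $Y$ satisfies the constraint in~\eqref{eq:dec}. It also shows that $U_{X,Y}(\rho,c\sigma)\ge\lambda_{\min}(X)+c|\lambda_{\min}(Y)|$, whereas $U_{X,Y}(\rho,0)\le\lambda_{\max}(X)$. Thus $c$ can be restricted to a compact interval independent of $(\rho,\sigma)$. Since $U_{X,Y}$ is Lipschitz, the infimum is attained and is continuous.

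Take a regular instrument, and let $\Phi_s$ be optimal in~\eqref{eq:dec} for the pair $([\Mc_s\rho],[\Mc_s\sigma])$. The channel $\Phi=\sum_s\Phi_s\Mc_s$ satisfies $\Tr Y\Phi(\sigma)\le0$ and $\Tr X\Phi(\rho)=\sum_s\Dt_{X,Y}(\Mc_s\rho,\Mc_s\sigma)$. This proves~\eqref{eq:onestep}, and Proposition~\ref{pr:red} applies.
\end{proof}

\subsection{Characterization of universal losses}

The decision losses generate all bounded upper semicontinuous universal losses. No symmetry, convexity or triangle inequality is assumed.

\begin{thm}\label{thm:class}
Let $N\ge2$ and let $D:\Dc^2\to\RR$ be bounded and upper semicontinuous.
\begin{itemize}
\item[(1)] For all $\rho,\sigma\in\Dc$,
\[
\sup\,\EE\,D(\rho_t,\rho^e_t)=D^\sharp(\rho,\sigma)=\inf\big\{D_{X,Y}(\rho,\sigma)\ :\ D_{X,Y}\ge D\text{ on }\Dc^2\big\},
\]
where the supremum runs over all $t\ge0$ and all models, feedback included, started from $(\rho_0,\rho_0^e)=(\rho,\sigma)$.
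\item[(2)] $D$ is universal if and only if it is the pointwise infimum of a family of decision losses.
\item[(3)] If $D$ is continuous, it is universal if and only if it is a uniform limit of minima of finitely many decision losses.
\end{itemize}
\end{thm}

The proof is given in Subsection~\ref{ssec:class}. Upper semicontinuity is the natural hypothesis in (2), since every infimum of continuous functions has this property.

We next ask which classical divergences are the restriction of a universal loss, up to a change of scale. Identify invertible diagonal states with positive probability vectors $p,q\in\RR^N$. The Csisz\'ar divergence of a convex function $\chi:(0,\infty)\to\RR$ is
\[
I_\chi(p,q)=\sum_ip_i\,\chi(q_i/p_i).
\]
For $\alpha\in\RR$, define $\chi_\alpha$ by $\chi_\alpha''(x)=x^{-1-\alpha}$ and $\chi_\alpha(1)=\chi_\alpha'(1)=0$. This gives the $\alpha$-divergence
\[
I_{\chi_\alpha}(p,q)=\frac{1-\sum_ip_i^\alpha q_i^{1-\alpha}}{\alpha(1-\alpha)},
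\]
which becomes a relative entropy at $\alpha=0$ and at $\alpha=1$.

\begin{thm}\label{thm:rigid}
Let $N\ge4$ and let $\chi:(0,\infty)\to\RR$ be convex and not affine. The following statements are equivalent.
\begin{itemize}
\item[(a)] Some universal loss is, on pairs of invertible diagonal states, a strictly increasing function of $I_\chi$.
\item[(b)] $\chi-\lambda\chi_\alpha$ is affine for some $\alpha\in\RR$ and $\lambda>0$.
\end{itemize}
\end{thm}

The proof is given in Subsection~\ref{ssec:rigid}. Exchanging $p$ and $q$ turns $\alpha$ into $1-\alpha$. So the only symmetric case is $\alpha=1/2$, where $I_{\chi_{1/2}}=4(1-\sqrt F)$. For instance, when $N\ge4$, no strictly increasing function of any quantum extension of the Jensen--Shannon divergence is universal.

Some condition on the dimension is necessary, as the next result shows.

\begin{pr}\label{pr:qubit}
The trace distance $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ is universal if and only if $N=2$.
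\end{pr}

\begin{proof}
For $N\ge3$, use the example of~\cite[Section~5]{rouchon}. Take $\rho=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$, $\sigma=\operatorname{diag}(0,\frac12,\frac12,0,\dots,0)$, and the Kraus operators $V_1=\operatorname{diag}(1,2^{-1/2},0,\dots,0)$ and $V_2=(\Id-V_1^2)^{1/2}$. Both outcomes raise $T$ from $1/2$ to $2/3$.

Let $N=2$, and take invertible states $\rho,\sigma$ and a regular instrument. With $E_s=\Mc_s^*(\Id)>0$, we can write $\Mc_sA=\Phi_s(\sqrt{E_s}A\sqrt{E_s})$ for a channel $\Phi_s$. Channels contract $T$, so $\widetilde T(\Mc_s\rho,\Mc_s\sigma)\le\tau(E_s)$, where
\[
\tau(E)=\tfrac12\big\|\sqrt E(\rho-c\sigma)\sqrt E\big\|_1,\qquad c=\frac{\Tr E\rho}{\Tr E\sigma}.
\]
The matrix inside the norm is Hermitian and traceless, so $\tau(E)^2$ is minus its determinant. Write $\sigma=ZZ^\dag$, $\rho=Z\operatorname{diag}(c_1,c_2)Z^\dag$ and $Z^\dag EZ=\left(\begin{smallmatrix}x&w\\ \bar w&y\end{smallmatrix}\right)$. Then $c=(c_1x+c_2y)/(x+y)$ and
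\[
\tau(E)=|c_1-c_2|\,\frac{\sqrt{xy\,(xy-|w|^2)}}{x+y}.
\]
On the slice $x+y=1$, this is a multiple of the geometric mean of the positive concave functions $x(1-x)$ and $x(1-x)-|w|^2$, so it is concave. Being also positively homogeneous, $\tau$ is superadditive. Hence $\sum_s\tau(E_s)\le\tau(\Id)=T(\rho,\sigma)$, and Proposition~\ref{pr:red} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{ssec:class}

Adding a multiple of the identity to $X$ adds a constant to $D_{X,Y}$, so we may assume $D\ge0$. Fix $\rho,\sigma\in\Dc$.

If $D_{X,Y}\ge D$, then $\EE\,D(\rho_t,\rho^e_t)\le\EE\,D_{X,Y}(\rho_t,\rho^e_t)\le D_{X,Y}(\rho,\sigma)$ by Lemma~\ref{lem:dec}. So the supremum in (1) is at most the infimum.

Given an instrument, use the model $K=-\Id/2$, $\Rc=0$, $\Jc_s=\Mc_s$, $S^W=\varnothing$, and set all coefficients to zero after the first jump. Then
\[
\EE\,D(\rho_t,\rho^e_t)=e^{-t}D(\rho,\sigma)+(1-e^{-t})\sum_s\Dt(\Mc_s\rho,\Mc_s\sigma).
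\]
Letting $t\to\infty$ shows that the supremum is at least $D^\sharp(\rho,\sigma)$. To prove (1), it remains to find, for each $\eps>0$, a decision loss such that
\begin{equation}\label{eq:goal}
D_{X,Y}\ge D\ \text{ on }\Dc^2,\qquad D_{X,Y}(\rho,\sigma)\le D^\sharp(\rho,\sigma)+(N+2)\eps .
\end{equation}

\subsubsection{A sublinear majorant}

Let $\Lambda$ be given by Lemma~\ref{lem:dual} for $(\rho,\sigma)$, and put $\Lambda_\eps=\Lambda+\eps\Id$. For Hermitian $A,B$ and a CP map $\Mc$, let
\[
w(A,B,\Mc)=\|A-\Mc\rho\|_1+\|B-\Mc\sigma\|_1 .
\]
We claim that there is $C\in(0,\infty)$ such that
\begin{equation}\label{eq:pen}
\Dt(A,B)-\Tr\Mc(\Lambda_\eps)\le C\,w(A,B,\Mc)\qquad\text{for all }A,B\in\Pc\text{ and all CP maps }\Mc .
\end{equation}
Both sides are positively homogeneous in $(A,B,\Mc)$. We may therefore work on the compact set where $\Tr A+\Tr B+\Tr\Mc(\Id)=1$.

The function $\Dt$ is upper semicontinuous on $\Pc^2$. At points with $A,B\ne0$, this follows from the hypothesis on $D$. At the other points, it follows from the bound $\Dt(A,B)\le\Tr(A)\sup D$, which is an equality there. So the left side of~\eqref{eq:pen} is bounded, and the subset where it is nonnegative is compact. The continuous function $w$ does not vanish on this subset. Indeed, $w=0$ means $A=\Mc\rho$ and $B=\Mc\sigma$. The normalization then forces $\Mc\ne0$, and the left side is at most $-\eps\Tr\Mc(\Id)<0$ by Lemma~\ref{lem:dual}. Thus $w$ has a positive lower bound on this subset, which proves~\eqref{eq:pen}.

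For Hermitian $A,B$, define
\[
h(A,B)=\inf_{\Mc\text{ CP}}\big(\Tr\Mc(\Lambda_\eps)+C\,w(A,B,\Mc)\big).
\]
The expression in parentheses is nonnegative and jointly sublinear, and the CP maps form a convex cone. So $h$ is finite, nonnegative and sublinear. Inequality~\eqref{eq:pen} and the choice $\Mc=\id$ give
\begin{equation}\label{eq:h1}
h\ge\Dt\ \text{ on }\Pc^2,\qquad h(\rho,\sigma)\le D^\sharp(\rho,\sigma)+N\eps .
\end{equation}
Moreover, for every instrument,
\begin{equation}\label{eq:h2}
\sum_sh(\Mc_sA,\Mc_sB)\le h(A,B).
\end{equation}
To see this, take a CP map $\Mc$ and use $\Mc_s\Mc$ in the infimum defining the $s$-th term. We have $\sum_s\Tr\Mc_s\Mc(\Lambda_\eps)=\Tr\Mc(\Lambda_\eps)$. Also $\sum_s\|\Mc_sZ\|_1\le\|Z\|_1$ for Hermitian $Z$, as one sees by splitting $Z$ into its positive and negative parts. Taking the infimum over $\Mc$ gives~\eqref{eq:h2}.

\subsubsection{Construction of the decision loss}

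A finite sublinear function is the support function of a compact convex set. Thus
\[
h(A,B)=\max_{(X',Y')\in\mathcal K}\big(\Tr X'A-\Tr Y'B\big)
\]
for a compact convex set $\mathcal K$ of pairs of Hermitian $N\times N$ matrices. Since $h\ge0$, this set contains $(0,0)$. Choose $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathcal K$, including $(0,0)$, so that every pair of $\mathcal K$ is within $\eps$ of one of them, in operator norm and in each component. Put $k=nN$ and
\[
X=\bigoplus_{j=1}^n(X_j+\eps\Id),\qquad Y=\bigoplus_{j=1}^n(Y_j-\eps\Id).
\]
Then $-\eps$ is an eigenvalue of $Y$. We claim that
\begin{equation}\label{eq:sand}
h(A,B)\le U_{X,Y}(A,B)\le h(A,B)+\eps(\Tr A+\Tr B),\qquad A,B\in\Pc .
\end{equation}

For the first inequality, let $(X',Y')$ attain $h(A,B)$. Choose $j$ with $X'\le X_j+\eps\Id$ and $Y'\ge Y_j-\eps\Id$, and use the channel that embeds its input in the $j$-th block.

For the second inequality, let $\Phi$ be any channel from dimension $N$ to dimension $k$. Its diagonal blocks $\Mc_1,\dots,\Mc_n$ form an instrument, and
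\[
\Tr X\Phi(A)-\Tr Y\Phi(B)=\sum_j\big(\Tr X_j\Mc_j(A)-\Tr Y_j\Mc_j(B)\big)+\eps(\Tr A+\Tr B).
\]
The sum is at most $\sum_jh(\Mc_jA,\Mc_jB)$, hence at most $h(A,B)$ by~\eqref{eq:h2}. This proves~\eqref{eq:sand}.

For all $\rho',\sigma'\in\Dc$ and $c\ge0$, \eqref{eq:sand} and~\eqref{eq:h1} give
\[
U_{X,Y}(\rho',c\sigma')\ge\Dt(\rho',c\sigma')\ge D(\rho',\sigma').
\]
So $D_{X,Y}\ge D$ by~\eqref{eq:lagr}. Taking $c=1$ in~\eqref{eq:lagr} gives $D_{X,Y}(\rho,\sigma)\le h(\rho,\sigma)+2\eps$. Together with~\eqref{eq:h1}, this proves~\eqref{eq:goal}, and hence (1).

\subsubsection{Proof of (2) and (3)}

By Proposition~\ref{pr:red}, $D$ is universal if and only if $D^\sharp=D$ on $\Dc^2$. By (1), this means that $D$ is the infimum of the decision losses lying above it. This proves (2).

If $D$ is continuous and universal, the open sets $\{D_{X,Y}<D+\eps\}$ with $D_{X,Y}\ge D$ cover the compact set $\Dc^2$. A finite subcover gives a finite minimum of decision losses lying between $D$ and $D+\eps$. Conversely, finite minima of decision losses are universal by (2), and~\eqref{eq:onestep} passes to uniform limits. This proves (3). \qed

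\subsection{Proof of Theorem~\ref{thm:rigid}}\label{ssec:rigid}

\subsubsection{Proof that (a) implies (b)}

Fix $x\in(0,\infty)^N$. For a positive probability vector $p$, put $q(p)_i=p_ix_i/(p\cdot x)$ and
\[
\Gamma(p)=I_\chi(p,q(p))=\sum_ip_i\,\chi\Big(\frac{x_i}{p\cdot x}\Big).
\]
Let $p=\lambda_1p^1+\lambda_2p^2$ be a convex combination of such vectors, with $\lambda_s>0$. The instrument with Kraus operators $V_s=\operatorname{diag}\big(\sqrt{\lambda_sp^s_i/p_i}\big)$ sends $(p,q(p))$ to $(p^s,q(p^s))$ with probability $\lambda_s$. By~\eqref{eq:onestep}, the loss cannot increase strictly for both outcomes. Hence $\Gamma(p)\ge\min(\Gamma(p^1),\Gamma(p^2))$, that is, $\Gamma$ is quasi-concave.

The function $\chi$ is differentiable outside a countable set. Since it is not affine, we can fix points of differentiability $x_1<x_2<x_3$, with $x_1<1<x_3$, such that the three points $(x_i,\chi(x_i))$ are not collinear. Let $z$ be any point of differentiability and put $x_4=\dots=x_N=z$. Define
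\[
\mathbf 1=(1,\dots,1),\qquad \xi=(\chi(x_i))_i,\qquad \zeta=(x_i\chi'(x_i))_i .
\]
The vectors $\mathbf 1,x,\xi$ are linearly independent. We claim that $\zeta$ lies in their span.

Suppose not. Then some vector $v$ is orthogonal to $\mathbf 1,x,\xi$ and has $v\cdot\zeta\ne0$. Since $x_1<1<x_3$, there is a positive probability vector $p$ with $p\cdot x=1$. Rescale $v$ so that $p'=p+v$ is also positive. Then $p'\cdot x=1$ and $\Gamma(p')=\Gamma(p)=p\cdot\xi$. The function $\Gamma$ is differentiable at $p$ and at $p'$, with
\[
\nabla\Gamma(p)=\xi-(p\cdot\zeta)\,x,\qquad\nabla\Gamma(p')=\xi-(p'\cdot\zeta)\,x .
\]
Since $p\cdot\zeta\ne p'\cdot\zeta$, these two vectors and $\mathbf 1$ are linearly independent. So there is a vector $w$ with
\[
w\cdot\mathbf 1=0,\qquad w\cdot\nabla\Gamma(p')>0>w\cdot\nabla\Gamma(p).
\]
For small $\eps>0$ we have $\Gamma(p'+\eps w)>\Gamma(p)$. By quasi-concavity, $\Gamma\ge\Gamma(p)$ on the segment from $p$ to $p'+\eps w$. Therefore
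\[
0\le\nabla\Gamma(p)\cdot(v+\eps w)=\eps\,\nabla\Gamma(p)\cdot w<0,
\]
a contradiction. This proves the claim.

Thus $\zeta=a\xi+bx+c\mathbf 1$. The first three coordinates determine $a,b,c$, so these constants do not depend on $z$. The fourth coordinate gives
\[
z\chi'(z)=a\chi(z)+bz+c
\]
at every point of differentiability. The right side is continuous, so the monotone function $\chi'$ has no jumps. The equation therefore holds everywhere, and it shows that $\chi$ is smooth. Differentiating twice gives $z\chi'''=(a-2)\chi''$. Hence $\chi''(z)=\lambda z^{a-2}$, with $\lambda>0$ because $\chi$ is convex and not affine. This is (b), with $\alpha=1-a$.

\subsubsection{Proof that (b) implies (a)}

Adding an affine function to $\chi$ adds a constant to $I_\chi$, so we may take $\chi=\chi_\alpha\ge0$. The argument below is a variational form of the H\"older argument of~\cite{ZY}. We use a measured divergence in order to cover every real $\alpha$.

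Let $P:[0,\infty)^2\to[0,\infty]$ be the lower semicontinuous closure of $(a,b)\mapsto a\chi(b/a)$. It is sublinear, and $P(a,0)=a\chi(0+)$. For $A,B\in\Pc$ and $\rho,\sigma\in\Dc$, put
\[
\Delta(A,B)=\sup\sum_jP(\Tr E_jA,\Tr E_jB),\qquad D(\rho,\sigma)=\inf_{c\ge0}\Delta(\rho,c\sigma),
\]
where the supremum runs over the finite families $E_j\ge0$ with $\sum_jE_j=\Id$. The function $\Delta$ is positively homogeneous and lower semicontinuous. The infimum over $c\in[0,n]$ is then lower semicontinuous for each $n$, so $D$ is a Borel function.

We have $\Dt(A,B)\le\Delta(A,cB)$ for all $A,B\in\Pc$ and $c\ge0$. For $B\ne0$ this follows from the definition. For $B=0$ it holds because $\Delta(A,0)=\chi(0+)\Tr A$ and $\sup D\le\chi(0+)$. An instrument followed by a measurement depending on its outcome is again a measurement. Therefore
\[
\sum_s\Dt(\Mc_s\rho,\Mc_s\sigma)\le\sum_s\Delta(\Mc_s\rho,c\Mc_s\sigma)\le\Delta(\rho,c\sigma).
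\]
Taking the infimum over $c$ gives~\eqref{eq:onestep}, so $D$ is universal.

For diagonal matrices, sublinearity of $P$ shows that the supremum is attained by the coordinate projections. Put $I=I_{\chi_\alpha}(p,q)$. The identity $\chi_\alpha(cx)=c^{1-\alpha}\chi_\alpha(x)+\chi_\alpha(c)+c\chi_\alpha'(c)(x-1)$ gives $\Delta(p,cq)=c^{1-\alpha}I+\chi_\alpha(c)$ for $c>0$. The value at $c=0$ is the limit of this expression. Minimizing in $c$, we find
\[
D(p,q)=\frac{1-\big(1-\alpha(1-\alpha)I\big)^{1/\alpha}}{1-\alpha}\qquad(\alpha\ne0,1),
\]
while $D(p,q)=I$ for $\alpha=1$ and $D(p,q)=1-e^{-I}$ for $\alpha=0$. In each case $D(p,q)$ is a strictly increasing function of $I$. \qed

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:petz} shows that the stability property proved in~\cite{APR} for the Bures geometry holds in every monotone geometry, and it determines which continuous functions of the distance can be used. Theorem~\ref{thm:class} describes all bounded upper semicontinuous universal losses. These results hold for every model, and so they do not assert that the filter converges.

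Counting detectors enter the characterization through the implication from (b) to (c) in Proposition~\ref{pr:red}, where a single jump realizes an arbitrary instrument. A diffusive record has no such jumps. In a fixed dimension, is there a continuous loss that is a supermartingale for all filters with $S^P=\varnothing$ without being universal?

\end{document}
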